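\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\vc}[1]{\boldsymbol{#1}}
\providecommand{\del}[1]{\widehat{#1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Short Proof of a Corrected Poincar\'e Bound for Consensus with Fixed Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Tsianos and Rabbat which bounds the Poincar\'e constant of a consensus protocol when each link has a fixed delay of at most $B$. Their argument locates a bottleneck edge and splits its load into nine sums. We bound the load on every edge by one inequality, valid for all irreducible row stochastic protocols. The bound as originally printed is false because of a spurious leading factor; we prove it with that factor replaced by an absolute constant. A second short argument, which uses no canonical paths, shows that the spectral gap of the lazy reversibilization of the delayed protocol is at least $g/(12(B+1)^2)$, where $g$ is the gap of the reversibilization without delays. This is the quadratic bound drawn from the original theorem, now with a constant independent of the network. For the moduli of the eigenvalues of the delayed protocol itself, we show that the worst-case order is $B^3$ when the self-weights are bounded away from zero.
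\end{abstract}

\section{Introduction}

This article gives a short proof of a bound on the cost of fixed communication delays in distributed consensus. A link that holds each message for several iterations can be modelled as a chain of relay nodes. The protocol $P$ then becomes a larger, non-reversible Markov chain $\del{P}$, and one would like to transfer what is known about $P$ to $\del{P}$. The main theorem of Tsianos and Rabbat~\cite[Theorem~1]{TR} does this for canonical paths. It asserts that if $P$ is doubly stochastic with Poincar\'e constant $K$, and no delay exceeds $B$, then the delayed network has Poincar\'e constant $\del{K}\le Z_0K$, where
\begin{align}\label{eq:Z0}
Z_0=\frac{p_*}{4c}\Big[&p^2(2d^2+3d+1)B^3+p(2pd^2+2pd+8d+6)B^2\notag\\
&+(8pd+p+8)B+8\Big].
\end{align}
Here $p=\max_{i\ne j}p_{ij}$, $d$ is the maximum undirected degree, $c$ is the normalizing constant in \eqref{eq:mu} below, and $p_*$ (written $p_{vw}$ in~\cite{TR}) is the entry of $P$ on an edge attaining $K$. They conclude that delays reduce the spectral gap by a factor of at most $O(B^2)$.

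The statement needs a correction before it can be proved. With the factor $p_*$ it fails even for uniform weights on a large complete graph. We prove it with $p_*$ replaced by $120$ and the rest of \eqref{eq:Z0} unchanged, and we show that for directed canonical paths no constant below $32$ can take its place.

\subsection{Contributions}

All our results concern an irreducible row stochastic protocol with fixed delays of at most $B$. Double stochasticity is not needed.

\textit{Poincar\'e constant---One estimate for all edges:} We route every path forward along the delay chains. A single inequality then bounds the load on any edge, so there is no bottleneck to locate and no sum over positions in a chain to evaluate. The resulting bound, Theorem~\ref{thm:paths}, does not involve the degrees and implies the corrected form of \eqref{eq:Z0}.

\textit{Spectral gap---A direct proof:} Theorem~\ref{thm:gap} derives the quadratic bound for the reversibilized chain from the Cauchy--Schwarz inequality. The loss is at most $12(B+1)^2$ on every network, whereas the constant implicit in~\cite[Corollary~1]{TR} depends on $P$.

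\textit{Eigenvalues of the delayed protocol:} The quadratic bound passes to the real parts of the eigenvalues of $\del{P}$, but not to their moduli. For the moduli we prove a cubic bound when $P$ has a positive diagonal. A two-node network shows that both exponents are sharp.

\subsection{Paper Organization}

Section~\ref{sec:previous} discusses related results and the origin of the tools we use. Section~\ref{sec:consensus} recalls facts about the protocol without delays. The bounds are stated and proved in Section~\ref{sec:fixed}. Section~\ref{sec:examples} contains the examples that force the corrections, and Section~\ref{sec:future} lists remaining questions.

\subsection{Notation}

A hat marks an object belonging to the network with delays. The letters $i,j,x,y$ denote nodes of the original network, called compute nodes, while $u,v,a,a'$ denote arbitrary nodes of the augmented network. The number of edges of a path $\gamma$ is $\abs{\gamma}$. The second largest eigenvalue of a reversible chain is $\lambda_2$.

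\section{Previous Work}
\label{sec:previous}

The fixed delay model, and its stationary distribution for doubly stochastic $P$, come from~\cite{TRAllerton}. The canonical path bound is due to Diaconis and Stroock~\cite{DS}, and the use of reversibilizations to Fill~\cite{Fill}. The idea of associating each path of the augmented network with a path of the original one is taken from~\cite{TR}, which contains the only earlier argument for the bound on $\del{K}$ that we know. There a delay node is attached to the nearer end of its chain, which creates three types of starting point and three types of end point. We instead attach a starting point to the next compute node and an end point to the previous one.

The closest result to Theorem~\ref{thm:gap} that we know outside~\cite{TR} is by Lew, Nevo, Peled and Raz~\cite[Theorem~4.1]{LNPR}. For a connected, undirected, unweighted graph with degrees between $2$ and $\Delta$, they show that inserting at most $B$ vertices in each edge reduces the algebraic connectivity by a factor $O(\Delta(B+1)^2)$. Their proof iterates an eigenvalue identity for subdivisions, converts between two Laplacians, and applies a monotonicity lemma. Ours follows the standard method of comparing Dirichlet forms~\cite{DSC}, with a split of the variance into a coarse and a local part in the spirit of~\cite{JSTV}.

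The Gershgorin step in Corollary~\ref{cor:eig} is a quantitative, discrete-time form of a familiar stability argument; see Atay~\cite[Proposition~2]{Atay}. Cubic relaxation times for nearly deterministic motion around a cycle are known from card shuffling~\cite{Wilson}. The convergence theorems of~\cite{TR} for time-varying delays are independent of its fixed delay bound, and we do not treat them here.

\section{Distributed Averaging}
\label{sec:consensus}

Let $P$ be an irreducible row stochastic matrix on a set $V$ of $n\ge2$ nodes, with stationary distribution $\vc{\pi}$. In each iteration node $i$ replaces its value by the combination of the current values with weights $p_{ij}$. The graph $G=(V,E)$ has an edge $e=(i,j)$ whenever $i\ne j$ and $p_{ij}>0$. Edges thus point in the direction of the Markov chain, opposite to the messages. Put
\[
Q_e=\pi_ip_{ij},\qquad q=\max_x(1-p_{xx})\le1 .
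\]
By stationarity, for every $x\in V$,
\begin{equation}\label{eq:flow}
\sum_{e\text{ leaving }x}Q_e=\sum_{e\text{ entering }x}Q_e=\pi_x(1-p_{xx})\le q\pi_x .
\end{equation}
Choose a directed simple path $\gamma_{xy}$ from $x$ to $y$ for each $x\neq y$, and let $\gamma_{xx}$ be empty. The \textit{Poincar\'e constant} of these canonical paths is
\begin{equation}\label{eq:K}
K=\max_{e\in E}\frac{1}{Q_e}\sum_{x,y:\,e\in\gamma_{xy}}\abs{\gamma_{xy}}\pi_x\pi_y .
\end{equation}

The \textit{additive reversibilization} of $P$ is $U(P)=(P+\tilde P)/2$, where $\tilde P(i,j)=\pi_jp_{ji}/\pi_i$. By the Rayleigh principle, its spectral gap $g=1-\lambda_2(U(P))$ is the largest constant such that every $f:V\to\mathbb{R}$, with $\vc{\pi}$-mean $\bar f$, satisfies
\begin{equation}\label{eq:rayleigh}
g\sum_x\pi_x\big(f(x)-\bar f\big)^2\le\frac12\sum_{e=(i,j)}Q_e\big(f(i)-f(j)\big)^2 .
\end{equation}
The right side is the Dirichlet form $\langle f,(I-P)f\rangle_{\vc{\pi}}$. We have
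\begin{equation}\label{eq:gbounds}
1/K\le g\le 2q .
\end{equation}
The lower bound is that of~\cite{DS}: write the variance as $\frac12\sum_{x,y}\pi_x\pi_y(f(x)-f(y))^2$ and apply Cauchy--Schwarz along each $\gamma_{xy}$. For the upper bound, take $f$ to be the indicator of a node with $\pi_x\le\frac12$.

\section{Fixed Communication Delays}
\label{sec:fixed}

\subsection{Fixed Delay Model}

Each edge $e=(i,j)$ has an integer delay $0\le b_e\le B$. The graph $\del{G}$ replaces $e$ by a directed path from $i$ to $j$ through $b_e$ new \textit{delay nodes}, which we call the chain of $e$. The matrix $\del{P}$ gives probability $p_{ij}$ to the first edge of this chain and probability $1$ to its other edges. The self-loops $p_{ii}$ are unchanged.

Give mass $\mu_x=\pi_x$ to each compute node and mass $\mu_u=Q_e$ to each delay node of $e$. Every edge $(a,a')$ in the chain of $e$ then carries the flow $\mu_a\del{P}(a,a')=Q_e$. By \eqref{eq:flow} the flow is balanced at every node, so the stationary distribution of $\del{P}$ is
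\begin{equation}\label{eq:mu}
\del{\vc{\pi}}=\vc{\mu}/c,\qquad c=1+\sum_e b_eQ_e .
\end{equation}
For doubly stochastic $P$ this is the constant $c$ of~\cite{TR}.

As in~\cite{TR}, we study the lazy reversibilization $U=U\big((I+\del{P})/2\big)$ and its gap $\del{g}=1-\lambda_2(U)$. Canonical paths $\del{\gamma}_{uv}$ in $\del{G}$ have Poincar\'e constant
\begin{equation}\label{eq:Khat}
\del{K}=\max_{h=(a,a')}\frac{1}{\del{\pi}_aU(a,a')}\sum_{u,v:\,h\in\del{\gamma}_{uv}}\abs{\del{\gamma}_{uv}}\del{\pi}_u\del{\pi}_v ,
\end{equation}
where $h$ ranges over the edges of $\del{G}$. Since $U\ge\del{P}/4$ entrywise, an edge in the chain of $e$ satisfies
\begin{equation}\label{eq:capacity}
\del{\pi}_aU(a,a')\ge Q_e/(4c).
\end{equation}

\subsection{Effect of Delays on the Poincar\'e Constant}

For a delay node $u$ of the edge $(i,j)$, put $u^-=i$ and $u^+=j$. For a compute node put $u^-=u^+=u$. Let
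\[
M=1+qB,\qquad \ell_{xy}=\max(\abs{\gamma_{xy}},1).
\]
We make three observations.

1. \textit{Masses.} The delay nodes of $e$ have total mass at most $BQ_e$. Hence \eqref{eq:flow} gives
\begin{equation}\label{eq:mass}
\sum_{u:\,u^+=x}\mu_u\le M\pi_x,\qquad \sum_{u:\,u^-=x}\mu_u\le M\pi_x .
\end{equation}

2. \textit{Paths.} For $u\ne v$, define $\del{\gamma}_{uv}$ by going forward from $u$ to $u^+$, then along the chains of the edges of $\gamma_{u^+v^-}$, and then forward from $v^-$ to $v$. Erase any cycles. The first and last parts have at most $B$ edges each, so
\begin{equation}\label{eq:length}
\abs{\del{\gamma}_{uv}}\le 2B+(B+1)\abs{\gamma_{u^+v^-}}\le(1+3B)\,\ell_{u^+v^-}.
\end{equation}

3. \textit{Average lengths.} Every nonempty path from $x$ uses an edge leaving $x$. Adding the loads on these edges, \eqref{eq:K} and \eqref{eq:flow} give $\pi_x\sum_{y\ne x}\ell_{xy}\pi_y\le Kq\pi_x$. The same inequality at any other node shows that $\pi_x\le qK$, which accounts for the term $y=x$. The argument for paths into $x$ is identical, and therefore
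\begin{equation}\label{eq:average}
\sum_y\ell_{xy}\pi_y\le2qK,\qquad\sum_y\ell_{yx}\pi_y\le2qK .
\end{equation}

\begin{thm}\label{thm:paths}
Let $P$ be an irreducible row stochastic protocol with canonical paths of Poincar\'e constant $K$. For any fixed delays of at most $B$, the paths $\del{\gamma}_{uv}$ satisfy
\begin{equation}\label{eq:Z}
\del{K}\le ZK,\qquad Z=\frac4c\,(1+3B)(1+qB)(1+5qB).
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $h$ be any edge in the chain of $e=(i,j)$. If $h\in\del{\gamma}_{uv}$, then $e\in\gamma_{u^+v^-}$, or $u$ is a delay node of $e$ (so $u^+=j$), or $v$ is a delay node of $e$ (so $v^-=i$). Using \eqref{eq:mass}, and then \eqref{eq:K} and \eqref{eq:average},
\begin{align*}
\sum_{u,v:\,h\in\del{\gamma}_{uv}}\ell_{u^+v^-}\mu_u\mu_v
&\le M^2\sum_{x,y:\,e\in\gamma_{xy}}\abs{\gamma_{xy}}\pi_x\pi_y+BQ_eM\sum_y(\ell_{jy}+\ell_{yi})\pi_y\\
&\le M(M+4qB)KQ_e .
\end{align*}
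By \eqref{eq:mu} and \eqref{eq:length}, the sum in \eqref{eq:Khat} is at most $(1+3B)/c^2$ times this quantity. Dividing by \eqref{eq:capacity} gives \eqref{eq:Z}.
\end{IEEEproof}

To recover the form \eqref{eq:Z0}, note that $q\le pd$, so $Z\le\frac{60}{c}(B+1)(1+pdB)^2$. Comparing coefficients of powers of $B$, the bracket in \eqref{eq:Z0} is at least $2(B+1)(1+pdB)^2$. Thus
\begin{equation}\label{eq:corrected}
\del{K}\le ZK\le\frac{120}{p_*}\,Z_0K ,
\end{equation}
which is \cite[Theorem~1]{TR} with $p_*$ replaced by $120$. If $B$ is the largest delay, then $1+B\min_eQ_e\le c\le1+B$. Hence $Z=\Theta(B^2)$ for fixed $P$, as in~\cite{TR}.

\subsection{Effect of Delays on Second Eigenvalue}

Theorem~\ref{thm:paths} gives $\del{g}\ge1/(ZK)$. If only the gap is wanted, the paths can be dropped, and the first observation alone yields a bound that is uniform over all networks.

\begin{thm}\label{thm:gap}
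For an irreducible row stochastic protocol $P$ and any fixed delays of at most $B$, the gaps $g$ of $U(P)$ and $\del{g}$ of $U$ satisfy
\[
\del{g}\ \ge\ \frac{g}{4(B+1)(1+3qB)}\ \ge\ \frac{g}{12(B+1)^2}\ \ge\ \frac{1}{12(B+1)^2K}.
\]
\end{thm}

\begin{IEEEproof}
Let $f$ be a real function on $\del{G}$, and let $\bar f=\sum_{x\in V}\pi_xf(x)$. Let $D_e$ be the sum of the squared increments of $f$ along the chain of $e$, and put $D=\sum_eQ_eD_e$. By Cauchy--Schwarz, $(f(u)-f(v))^2\le kD_e$ whenever $u$ and $v$ are $k$ steps apart on that chain. Combining this with \eqref{eq:mass} and \eqref{eq:rayleigh}, and then using $g\le2q$,
\begin{align*}
\sum_u\mu_u\big(f(u)-\bar f\big)^2
&\le2\sum_u\mu_u\big(f(u^-)-\bar f\big)^2+2\sum_u\mu_u\big(f(u)-f(u^-)\big)^2\\
&\le2M\,\frac{(B+1)D}{2g}+2D\sum_{k=1}^{B}k\ \le\ \frac{(B+1)(1+3qB)}{g}\,D .
\end{align*}
The left side is at least $c$ times the $\del{\vc{\pi}}$-variance of $f$, and the Dirichlet form of $U$ at $f$ equals $D/(4c)$. This proves the first inequality. The others follow from $q\le1$ and \eqref{eq:gbounds}.
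\end{IEEEproof}

Corollary~1 of~\cite{TR} is phrased in terms of the second eigenvalue of $\del{P}$. The eigenvalues of $\del{P}$ may be complex, and the answer depends on whether they are ordered by real part or by modulus.

\begin{cor}\label{cor:eig}
In the setting of Theorem~\ref{thm:gap}, every eigenvalue $z\ne1$ of $\del{P}$ satisfies
\begin{equation}\label{eq:real}
1-\re z\ge\frac{g}{6(B+1)^2}.
\end{equation}
If in addition $p_{xx}\ge\alpha>0$ for all $x\in V$, then
\begin{equation}\label{eq:modulus}
\abs{z}\le\exp\Big(-\frac{\alpha g}{12(B+1)^3}\Big).
\end{equation}
\end{cor}

\begin{IEEEproof}
Let $\del{P}f=zf$, where $f$ has norm one in $L^2(\del{\vc{\pi}})$. Since $z\ne1$, the mean of $f$ is zero. Hence $1-\re z=2\langle f,(I-U)f\rangle_{\del{\vc{\pi}}}\ge2\del{g}$, which gives \eqref{eq:real}.

For \eqref{eq:modulus} we may assume $r=\abs{z}\in(0,1]$. At a node $k$ steps before the end $j$ of its chain, a delay node has value $z^{-k}f(j)$. So $f$ is not identically zero on $V$, and
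\begin{equation}\label{eq:char}
(z-p_{ii})f(i)=\sum_{j:\,e=(i,j)\in E}p_{ij}z^{-b_e}f(j),\qquad i\in V.
\end{equation}
Choose $i\in V$ maximizing $\abs{f(i)}$ and put $s=p_{ii}$. Then $\abs{z-s}\le(1-s)r^{-B}$, and so
\[
2s(1-\re z)=\abs{z-s}^2-(1-s)^2+1-r^2\le r^{-2B}-r^2\le r^{-2(B+1)}-1 .
\]
By \eqref{eq:real}, $r^{-2(B+1)}\ge1+\delta$ with $\delta=\alpha g/(3(B+1)^2)\le1$. The claim follows from $1+\delta\ge\exp(\delta/2)$.
\end{IEEEproof}

The fixed delay Push-Sum matrix that~\cite{TR} builds from an irreducible column stochastic matrix $A$ is the transpose of $\del{P}$ for $P=A^T$. Corollary~\ref{cor:eig} therefore applies to its eigenvalues as well.

\section{Examples}
\label{sec:examples}

The first example shows that the factor $p_*$ cannot be kept. Let every entry of $P$ be $1/n$, give every edge the same delay $B\ge1$, and take single edges as the paths $\gamma_{xy}$. Then $K=1$, $p=p_*=1/n$ and $d=n-1$. As $n\to\infty$ with $B$ fixed, $c\to B+1$ and
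\begin{equation}\label{eq:limit}
Z_0/p_*\to(B+2)^2/2 .
\end{equation}
In particular $Z_0K\to0$. But $U$ has nonnegative eigenvalues, so $\del{K}\ge1/\del{g}\ge1$ for every choice of paths, even if reversed edges are allowed. Thus $\del{K}\le Z_0K$ fails for large $n$. The factor enters in the appendix of~\cite{TR}, where a delay node on the bottleneck edge $(i,j)$ is given stationary probability $\pi_i/c$ in place of $p_{ij}\pi_i/c$.

The same example shows that our constant is within a factor of four of the best possible. Take any directed paths in $\del{G}$. No edge of $\del{G}$ has its reverse in $\del{G}$, so the denominators in \eqref{eq:Khat} sum to at most $\frac14$. Summing the loads over all edges gives
\[
\del{K}\ge4\sum_{u,v}\abs{\del{\gamma}_{uv}}^2\del{\pi}_u\del{\pi}_v\ge4\Big(\sum_{u,v}\abs{\del{\gamma}_{uv}}\del{\pi}_u\del{\pi}_v\Big)^2 .
\]
Draw $u$ and $v$ independently from $\del{\vc{\pi}}$. With probability tending to one, they lie on no common chain and $u^+\ne v^-$. A path from $u$ to $v$ must then reach $u^+$, cross at least one whole chain to reach $v^-$, and continue to $v$. The lengths of the first and last parts are asymptotically uniform on $\{0,\dots,B\}$. The mean length is therefore at least $2B+1-o(1)$, and
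\[
\del{K}\ge4(2B+1)^2-o(1).
\]
Comparing with \eqref{eq:limit} and letting $B$ grow, we see that $120$ in \eqref{eq:corrected} cannot be lowered below $32$.

The second example concerns the exponents in Theorem~\ref{thm:gap} and Corollary~\ref{cor:eig}. The calculation is in the appendix.

\begin{lemma}\label{lem:two}
Let $n=2$, let every entry of $P$ be $\frac12$, and give both edges delay $B\ge1$. Then $g=K=1$, $\del{g}\le3/((B+2)(B+3))$, and $\del{P}$ has an eigenvalue $z\ne1$ with $\abs{z}\ge\exp(-10/B^3)$.
\end{lemma}

So the exponent $2$ in Theorem~\ref{thm:gap} and the exponent $3$ in \eqref{eq:modulus} are sharp. In particular, \cite[Corollary~1]{TR} holds for real parts and is false for moduli. In this example a mode of the delayed iteration needs at least $B^3/10$ steps to shrink by the factor $\exp(-1)$.

\section{Concluding Remarks and Future Work}
\label{sec:future}

Both theorems rest on the same two facts. Fixed delays stretch an edge by a factor of at most $B+1$, and by conservation of flow they multiply the mass attached to a compute node by at most $1+qB$. The product of these factors is the quadratic loss in the gap of the reversibilized chain.

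Two questions remain. The best constant in \eqref{eq:corrected} for directed paths lies between $32$ and $120$. Also, the estimate $Z=\Theta(B^2)$ has constants that depend on $P$, while the constant in Theorem~\ref{thm:gap} is absolute. We do not know whether some choice of canonical paths always achieves $\del{K}\le C(B+1)^2K$ with an absolute constant $C$.

\section{Appendix: Proof of Lemma~\ref{lem:two}}

The values $g=K=1$ follow from the definitions. The graph $\del{G}$ is a cycle of $2B+2$ nodes, with $Q_e=\frac14$ and $c=(B+2)/2$. Let $f$ be the undirected distance from node $1$. Under $\del{\vc{\pi}}$ it is uniform on $\{0,\dots,B+1\}$, so its variance is $(B+1)(B+3)/12$. Its Dirichlet form for $U$ is $(B+1)/(4(B+2))$. The quotient gives the bound on $\del{g}$.

In the rest of the proof $\pi$ is the circle constant and $\mathrm{i}=\sqrt{-1}$. Every solution of
\begin{equation}\label{eq:root}
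z^B(2z-1)=-1
\end{equation}
is an eigenvalue of $\del{P}$ different from $1$. Indeed, $f(1)=1$, $f(2)=-1$ satisfies \eqref{eq:char} and extends along the chains to an eigenvector.

Write $z=r\exp(\mathrm{i}\theta)$ with $0\le\theta\le\pi/B$. The function
\[
\abs{z^B(2z-1)}^2=r^{2B}\big[(2r-1)^2+4r(1-\cos\theta)\big]
\]
is strictly increasing in $r\in[\frac12,1]$. It is at most $1$ at $r=\frac12$ and at least $1$ at $r=1$. It therefore equals $1$ at a unique $r(\theta)$, which is continuous in $\theta$ and has $r(0)=1$.

Along this curve $2z-1$ is nonzero and lies in the closed upper half-plane, so $\arg(2z-1)\in[0,\pi]$ is continuous. The quantity $B\theta+\arg(2z-1)$ is $0$ at $\theta=0$ and at least $\pi$ at $\theta=\pi/B$. At some $\theta$ it equals $\pi$, and there \eqref{eq:root} holds. At that point
\[
r^{-2B}=(2r-1)^2+4r(1-\cos\theta)\le1+2\theta^2\le\exp(2\pi^2/B^2),
\]
so $r\ge\exp(-\pi^2/B^3)\ge\exp(-10/B^3)$. \hfill$\blacksquare$

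\begin{thebibliography}{9}

\bibitem{TR}
K.~I. Tsianos and M.~G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{TRAllerton}
K.~I. Tsianos and M.~G. Rabbat, ``Distributed consensus and optimization under communication delays,'' in \emph{49th Allerton Conference on Communication, Control, and Computing}, 2011.

\bibitem{DS}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{The Annals of Applied Probability}, vol.~1, no.~1, pp. 36--61, 1991.

\bibitem{Fill}
J.~A. Fill, ``Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process,'' \emph{The Annals of Applied Probability}, vol.~1, no.~1, pp. 62--87, 1991.

\bibitem{LNPR}
A.~Lew, E.~Nevo, Y.~Peled, and O.~E. Raz, ``Rigidity expander graphs,'' arXiv:2304.01306, 2023.

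\bibitem{DSC}
P.~Diaconis and L.~Saloff-Coste, ``Comparison theorems for reversible Markov chains,'' \emph{The Annals of Applied Probability}, vol.~3, no.~3, pp. 696--730, 1993.

\bibitem{JSTV}
M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda, ``Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains,'' \emph{The Annals of Applied Probability}, vol.~14, no.~4, pp. 1741--1765, 2004.

\bibitem{Atay}
F.~M. Atay, ``On the duality between consensus problems and Markov processes, with application to delay systems,'' \emph{Markov Processes and Related Fields}, vol.~22, no.~3, pp. 537--553, 2016.

\bibitem{Wilson}
D.~B. Wilson, ``Mixing time of the Rudvalis shuffle,'' \emph{Electronic Communications in Probability}, vol.~8, pp. 77--85, 2003.

\end{thebibliography}

\end{document}
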